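# THE PRICE OF ROBUSTIFICATION IN MULTISTAGE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex optimization problems are considered in which $T\ge2$ decisions of norm at most one are taken successively while independent $m$-dimensional parameters are revealed. The objective is $1$-Lipschitz in each decision and each parameter. We determine how insensitive to the parameters the attained objective value can be made if its expectation may exceed the optimum by a small amount $\varepsilon$. In the worst case over all such problems and all dimensions, the least Lipschitz constant lies between $(c/\varepsilon)^T$ and $(C/\varepsilon)^T$. For given $m\ge3$ and $T\ge 1+\log_2m$, its worst-case order is exactly $T^2\sqrt m/\varepsilon$. This polynomial bound requires memory: in an example with scalar decisions, every nearly optimal continuous state feedback is exponentially sensitive in $T$. For stagewise costs and a tolerance per stage, bounds independent of the horizon are obtained.

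*Key words and phrases.* robustification, parametric optimization, multistage stochastic programming, sensitivity.

## 1 Introduction

We study multistage problems

$$\min_{x(\cdot)}\ \mathbb E\, f(x(p),p)\qquad\text{s.t.}\qquad x_t=x_t(p_1,\dots,p_t)\in X_t,\quad 1\le t\le T. \tag{1.1}$$

The parameters $p_1,\dots,p_{T+1}\in\mathbb R^m$ are independent, and the last one arrives after the last decision. Each $X_t$ is a closed convex subset of a Euclidean unit ball. The objective $f$ is convex in $x$ and $1$-Lipschitz in each $x_t$ and each $p_t$. A policy $x(\cdot)$ produces the attained value

$$\widehat F(p)=f(x(p),p).$$

Bernauer and Griesse [2] proposed to accept a larger objective value in exchange for a less sensitive $\widehat F$. For static unconstrained quadratic problems, they showed that the penalty $\frac\beta2\|f_p(x,p_0)\|^2$ damps the sensitivity of both $\widehat F$ and the solution at a nominal parameter $p_0$. The application they had in mind is a production process whose parameter changes while it runs. In their model, however, the whole parameter is known when the decision is made. Under our assumptions, exact minimization would then already give a $1$-Lipschitz $\widehat F$. This is no longer true for (1.1), because an early decision is optimal only on average over the future.

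We determine the worst-case trade-off for (1.1), allowing any method of robustification. Let $S(T,m,\varepsilon)$ be the least Lipschitz constant of $\widehat F$ that can be guaranteed, over all problems (1.1), at an expected excess cost of $\varepsilon$. For $T\ge2$ and $\varepsilon\le1/72$, we prove

$$\frac19\Big(\frac1{72\,\varepsilon}\Big)^T\ \le\ \sup_m S(T,m,\varepsilon)\ \le\ \Big(\frac{17}{\varepsilon}\Big)^T. \tag{1.2}$$

Thus a guarantee which is independent of the dimension exists, as one would wish for discretized optimal control problems, but each stage costs a factor of order $1/\varepsilon$. The lower bound uses an exponentially large $m$. For a given $m\ge3$ and $T\ge1+\log_2m$, we obtain instead

$$c\,\frac{T^2\sqrt m}{\varepsilon}\ \le\ S(T,m,\varepsilon)\ \le\ 5\,\frac{T^2\sqrt m}{\varepsilon}. \tag{1.3}$$

The policies which achieve (1.3) remember past parameters. For stagewise costs such memory is not needed for optimality, but it is needed for robustness. We exhibit a problem with scalar decisions and $m=2$ in which every nearly optimal continuous state feedback is exponentially sensitive in $T$. Consequently, (1.3) is out of reach for methods which modify the stage costs and return a continuous state feedback, whatever penalty they use.

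We briefly describe related work. Desensitized optimal control penalizes sensitivities along a nominal trajectory, see for instance [8]. The stability theory of multistage programs [6] estimates the optimal *expected* value under changes of the parameter process. For linear-quadratic problems, perturbation bounds for the solution are given in [14]. The trade-off between error and smoothness for a model predictive control law is studied in [11], and Lipschitz near-optimal Markov policies in continuous time are the subject of [15]. An exponent proportional to $T$ is familiar from the size of sampled scenario trees [13]. That estimate concerns a particular method, whereas the lower bound in (1.2) applies to all policies. We are not aware of earlier bounds of the type (1.2) or (1.3), or of the separation between state feedbacks and general policies.

Several of our tools are classical. The modified objective in Section 2.1 is a Lasry–Lions type regularization [7] by means of a convex envelope, in the spirit of [1]. The iteration in Section 2.2 is a form of progressive hedging [12], and its convergence proof is the usual ergodic argument [5]. What is new there is the scenario-wise sensitivity estimate in Theorem 3.1. Gaussian smoothing is standard [10].

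Section 2 introduces the robustified policy, and Section 3 contains the main results. Long horizons are treated in Section 4. The examples which give the lower bounds are constructed in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $|z|_1=\sum_t\|z_t\|$ for a block vector $z$. The letters $c$ and $C$ stand for positive absolute constants. For a bounded Borel function of $p$, the operator $\mathbb E_t$ integrates out $p_{t+1},\dots,p_{T+1}$. Its result is defined for *every* value of $p_1,\dots,p_t$.

## 2 Preliminaries

We write $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^{n_t}$, and $p=(p_1,\dots,p_{T+1})$.

**Assumption 2.1.**

(1) *Each $X_t$ is a nonempty closed convex subset of the closed unit ball of $\mathbb R^{n_t}$.*

(2) *The random vectors $p_t\in\mathbb R^m$ are independent and integrable.*

(3) *The function $f$ is real valued and convex in $x$, and for all arguments*
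$$|f(x,p)-f(x',p')|\le|x-x'|_1+|p-p'|_1 .$$

A *policy* is a Borel map $x(\cdot)$, defined for all $p$, such that $x_t\in X_t$ depends only on $p_1,\dots,p_t$. Let $V$ be the infimum in (1.1). A policy is *$\varepsilon$-optimal* if $\mathbb E\widehat F\le V+\varepsilon$. Its *sensitivity* and its *gain* are

$$\operatorname{sens}(x)=\sup_{p\ne p'}\frac{|\widehat F(p)-\widehat F(p')|}{|p-p'|_1},\qquad \operatorname{gain}(x)=\sup_{p\ne p'}\frac{|x(p)-x(p')|_1}{|p-p'|_1}.$$

In both suprema it suffices to change one block of $p$ at a time. Assumption 2.1 implies

$$\operatorname{sens}(x)\le1+\operatorname{gain}(x). \tag{2.1}$$

We define

$$S(T,m,\varepsilon)=\sup\ \inf\{\operatorname{sens}(x): x\text{ is }\varepsilon\text{-optimal}\},$$

where the supremum runs over all problems satisfying Assumption 2.1, with arbitrary $n_t$.

A problem is *stagewise* if

$$f(x,p)=\sum_{t=1}^{T+1}f_t(x_{t-1},x_t,p_t),$$

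where the arguments $x_0$ and $x_{T+1}$ are absent. A *continuous state feedback* is a policy of the form $x_1=\phi_1(p_1)$, $x_t=\phi_t(x_{t-1},p_t)$ with continuous $\phi_t$. It is *time-invariant* if $\phi_2=\dots=\phi_T$.

### 2.1. The Modified Objective

Our robustification parameter is an integer $N\ge1$. Let $\psi$ be the largest jointly convex function below $(x,q)\mapsto f(x,q)+\frac N4\|q\|^2$. We set

$$\tilde f(x,p)=\min_q\Big\{\psi(x,q)-\frac N4\|q\|^2+\frac N2\|q-p\|^2\Big\} \tag{2.2}$$

and

$$\operatorname{prox}(s,p)=\arg\min_y\Big\{\tilde f(y,p)+\frac12\|y-s\|^2\Big\},\qquad R(s,p)=2\operatorname{prox}(s,p)-s .$$

**Proposition 2.2.** *The function $\tilde f(x,p)+\frac N2\|p\|^2$ is jointly convex, and*

$$f-\frac{T+1}N\le\tilde f\le f. \tag{2.3}$$

*Moreover, $\operatorname{prox}(s,p)-s$ is bounded, and*

$$\|R(s,p)-R(s',p')\|^2\le\|s-s'\|^2+2N\|p-p'\|^2. \tag{2.4}$$

The proof is in Appendix A.1.

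**Remark 2.3.** The penalty of [2] has the same convexifying effect. If $f=g(x)+p^\top Bx$ with $g$ convex, then
$$f+\tfrac\beta2\|f_p\|^2+\tfrac1{2\beta}\|p\|^2=g(x)+\tfrac1{2\beta}\|p+\beta Bx\|^2$$
is jointly convex. Definition (2.2) obtains this property for an arbitrary Lipschitz dependence on $p$.

### 2.2. The Robustified Policy

Let $P_t$ be the projection onto $X_t$. Starting from $s^0=0$, we define functions of $p$ by

$$x^k_t=P_t(\mathbb E_ts^k_t),\qquad y^k=\operatorname{prox}(2x^k-s^k,p),\qquad s^{k+1}=s^k+y^k-x^k. \tag{2.5}$$

By Proposition 2.2 and dominated convergence, all of them are bounded and continuous. Each $x^k$ is a policy, and so is

$$\tilde x=\frac1N\sum_{k=0}^{N-1}x^k .$$

**Proposition 2.4.** *The policy $\tilde x$ is $(4T/N)$-optimal.*

The proof is in Appendix A.2.

## 3 Main Results

Assumption 2.1 is in force in Sections 3 and 4. We begin with the sensitivity of $\tilde x$. The iteration (2.5) is nonexpansive in the mean square, but we need an estimate for each individual scenario. To obtain it, we condition on one more stage at a time.

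**Theorem 3.1.** *For all $T,N\ge1$,*

$$\operatorname{sens}(\tilde x)\le1+\operatorname{gain}(\tilde x)\le\binom{N+T}{T}.$$

*In particular, for $0<\varepsilon\le1$ there is an $\varepsilon$-optimal policy whose sensitivity and gain are at most $(17/\varepsilon)^T$.*

*Proof.* Policies do not depend on $p_{T+1}$. Fix $r\le T$ and a vector $h$ whose only nonzero block is $h_r$. For a function $\varphi$ of $p$, put $\Delta\varphi(p)=\varphi(p+h)-\varphi(p)$. Then $\Delta x^k_j=0$ for $j<r$, and $\Delta$ commutes with $\mathbb E_j$ for $j\ge r$. Define

$$u^k_t=\sup_p\big(\mathbb E_t\|\Delta s^k\|^2\big)^{1/2},\qquad r\le t\le T.$$

Let $j\ge r$. Since $P_j$ is firmly nonexpansive, $\|\Delta x^k_j\|^2\le\langle\Delta x^k_j,\mathbb E_j\Delta s^k_j\rangle$. This gives

$$\|\Delta x^k_j\|\le u^k_j,\qquad \mathbb E_j\|2\Delta x^k_j-\Delta s^k_j\|^2\le\mathbb E_j\|\Delta s^k_j\|^2. \tag{3.1}$$

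Now fix $t\ge r$. For $j\ge t$, the second inequality remains true with $\mathbb E_t$ in place of $\mathbb E_j$. For $j<t$, we split off the term $2\Delta x^k_j$ and use the first inequality. By Minkowski's inequality,

$$\big(\mathbb E_t\|2\Delta x^k-\Delta s^k\|^2\big)^{1/2}\le u^k_t+2v,\qquad v=\sum_{r\le j<t}u^k_j .$$

The update in (2.5) reads $s^{k+1}=\frac12s^k+\frac12R(2x^k-s^k,p)$. Hence (2.4) yields

$$\begin{aligned}
u^{k+1}_t&\le\tfrac12u^k_t+\tfrac12\big((u^k_t+2v)^2+2N\|h\|^2\big)^{1/2}\\
&\le\tfrac12u^k_t+\tfrac12\big((u^k_t)^2+2N\|h\|^2\big)^{1/2}+v\ \le\ \big((u^k_t)^2+N\|h\|^2\big)^{1/2}+v .
\end{aligned}$$

For $0\le k\le N$, set $U^k_t=\big((u^k_t)^2+(N-k)N\|h\|^2\big)^{1/2}$. Then $U^0_t=N\|h\|$, and the last estimate implies

$$U^{k+1}_t\le U_t^k+v\le\sum_{j=r}^tU^k_j .$$

Induction on $k$ gives $U^k_{r+d}\le N\|h\|\binom{k+d}d$. Together with (3.1), we obtain

$$|\Delta\tilde x|_1\le\|h\|\sum_{d=0}^{T-1}\sum_{k=0}^{N-1}\binom{k+d}d=\|h\|\sum_{d=0}^{T-1}\binom{N+d}{d+1}=\|h\|\left(\binom{N+T}T-1\right).$$

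In view of (2.1), this proves the first claim. For the second, take $N=\lceil4T/\varepsilon\rceil$ in Proposition 2.4 and use $\binom{N+T}T\le\big(e(N+T)/T\big)^T\le(6e/\varepsilon)^T$. ☐

When $m$ is moderate, smoothing gives a better bound.

**Theorem 3.2.** *For $T\ge1$ and $0<\varepsilon\le1$, there is an $\varepsilon$-optimal policy with gain at most $4T^2\sqrt m/\varepsilon$ and sensitivity at most $5T^2\sqrt m/\varepsilon$.*

*Proof.* Let $x$ be $(\varepsilon/2)$-optimal and $\sigma=\varepsilon/(4T\sqrt m)$. Let $Z_1,\dots,Z_T$ be standard Gaussian vectors in $\mathbb R^m$, independent of each other and of $p$. Put $Z_{T+1}=0$ and $q=p+\sigma Z$. Then $\mathbb E|q-p|_1\le\varepsilon/4$.

The pairs $(p_t,q_t)$ are independent. Therefore $x'(q)=\mathbb E[x(p)\mid q]$ has a version which is a policy. Define the policy $x''(p)=\mathbb E_Z\,x'(p+\sigma Z)$. Applying Jensen's inequality and the Lipschitz property twice each, we get

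$$\mathbb Ef(x''(p),p)\le\mathbb Ef(x'(q),p)\le\mathbb Ef(x'(q),q)+\frac\varepsilon4\le\mathbb Ef(x(p),q)+\frac\varepsilon4\le\mathbb Ef(x(p),p)+\frac\varepsilon2 .$$

So $x''$ is $\varepsilon$-optimal. A shift by $h$ changes the density of $\sigma Z_r$ by at most $\|h\|/\sigma$ in $L^1$. As $\|x'_t\|\le1$, shifting $p_r$ by $h$ changes each $x''_t$ by at most the same amount. Thus $\operatorname{gain}(x'')\le T/\sigma$, and (2.1) completes the proof. ☐

Our main result states that, in the worst case, no other robustification does essentially better than these two.

**Theorem 3.3.** *Let $T\ge2$, $m\ge3$ and $0<\varepsilon\le1/72$.*

(a) *The estimate* (1.2) *holds, and*

$$c\,\min\Big\{\frac{\sqrt m}\varepsilon,\Big(\frac1{72\,\varepsilon}\Big)^T\Big\}\le S(T,m,\varepsilon)\le\min\Big\{\frac{5T^2\sqrt m}\varepsilon,\Big(\frac{17}\varepsilon\Big)^T\Big\}.$$

(b) *If $m\le\max\{2,1/(72\varepsilon)\}^{T-1}$, then* (1.3) *holds.*

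*The lower bounds hold already for objectives which are jointly convex in $(x,p)$.*

*Proof.* The upper bounds are Theorems 3.1 and 3.2. For the lower bounds we use Proposition 5.1 below. Let $K$ be the largest power of two with $36K\varepsilon\le1$, so that $K\ge\max\{2,1/(72\varepsilon)\}$. Let $M_0$ be the largest power of two with $2M_0+1\le m$, so that $M_0\ge m/4$.

The choice $a=b=1$ and $M=\min\{M_0,K^{2(T-1)}\}$ gives

$$S(T,m,\varepsilon)\ge\tfrac19K\min\{\tfrac12\sqrt m,\ K^{T-1}\},$$

which proves (a).

Next take $a=b=\lceil T/4\rceil$. Then $a+b\le T$ and $2(T-a-b+1)\ge T-1$. Thus $M=\min\{M_0,K^{T-1}\}$ is admissible, and

$$abK\sqrt M\ge\frac{T^2K}{16}\min\{\tfrac12\sqrt m,\ K^{(T-1)/2}\}. \tag{3.2}$$

Under the hypothesis of (b), the minimum equals $\frac12\sqrt m$. ☐

We now turn to policies without memory. For them, exponential growth does not require a large dimension.

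**Theorem 3.4.** *For all integers $k,T\ge2$ there is a stagewise, jointly convex problem with $X_t=[-1,1]$ and $m=2$ which has the following property. If $0<\varepsilon\le1/(576k^4)$, then every $\varepsilon$-optimal continuous state feedback satisfies*

$$\operatorname{sens}(x)\ge\tfrac14\,k^{T-1},$$

*whereas some $\varepsilon$-optimal policy has sensitivity at most $8T^2/\varepsilon$.*

*Proof.* Combine Proposition 5.2 (a) below with Theorem 3.2. ☐

**Remark 3.5.** Suppose that penalties $r_t(x_{t-1},x_t,p_t)$ are added to the stage costs, and that dynamic programming for the modified problem yields continuous minimizers. The result is a continuous state feedback, so Theorem 3.4 applies to it. For differentiable stagewise costs, the penalty $\frac\beta2\|f_p(x,p_0)\|^2$ of [2] is a sum of such terms.

## 4 Dependence on the Horizon

For a process which runs for a long time, it is natural to allow an excess cost $\delta$ per stage. Define

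$$L(m,\delta)=\sup\ \inf\{\operatorname{gain}(x): x\text{ is }\delta T\text{-optimal}\},$$

where the supremum runs over all horizons $T$ and all *stagewise* problems satisfying Assumption 2.1.

**Theorem 4.1.** *For $m\ge3$ and $0<\delta\le1/144$,*

$$c\,\min\Big\{\frac{\sqrt m}{\delta^2},\ e^{c/\delta}\Big\}\le L(m,\delta)\le\min\Big\{\frac{36\sqrt m}{\delta^2},\ e^{19/\delta}\Big\}.$$

*The upper bound holds for all $m\ge1$ and $0<\delta\le1$.*

*Proof.* Let $H=\lceil3/\delta\rceil$, and fix $x_H,x_{2H},\dots$ at arbitrary feasible points. Doing so raises the cost of any policy by at most $2T/H\le2\delta T/3$.

The objective now splits into a sum over segments which have no free decision and no parameter in common. Each segment is a problem satisfying Assumption 2.1, with $T'\le H-1<3/\delta$ decisions. Conditionally on the earlier parameters, a policy for the whole problem induces a policy for each segment. Hence the optimal values of the segments add up to at most $V+2\delta T/3$.

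On each segment with $T'\ge1$, apply Theorem 3.1 or 3.2 with $\varepsilon=\delta T'/3\le1$. The combined policy is $\delta T$-optimal. Each parameter affects only one segment, and the gain on a segment is at most

$$\min\Big\{\frac{12T'\sqrt m}\delta,\Big(\frac{51}{\delta T'}\Big)^{T'}\Big\}.$$

Since $(A/u)^u\le e^{A/e}$ for $A,u>0$, the upper bound follows.

For the lower bound, take $T=\lfloor1/(72\delta)\rfloor\ge2$, $\varepsilon=1/72$ and $K=2$. Every $\delta T$-optimal policy is $\varepsilon$-optimal. The claim now follows from Proposition 5.1 (b) and (3.2). ☐

By (2.1), the sensitivity of $\widehat F$ can therefore be bounded independently of the horizon as well. Time-invariant state feedbacks cannot achieve this.

**Theorem 4.2.** *Consider the problem of Theorem 3.4 with $k=2$, and let $0<\delta\le10^{-5}$. Every $\delta T$-optimal time-invariant continuous state feedback has sensitivity at least $2^{T/2-2}$. Some $\delta T$-optimal policy has sensitivity at most $52/\delta^2$.*

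*Proof.* Combine Proposition 5.2 (b) below with Theorem 4.1 and (2.1). ☐

## 5 Examples

We give three examples. The first two supply the lower bounds used above. The third shows that the amplification also occurs in unconstrained, smooth and strongly convex problems.

If $\xi$ is uniform on $[-1,1]$ and $\varphi$ is Lipschitz, integration by parts gives

$$\mathbb E[\xi\,\varphi(\xi)]=\tfrac12\,\mathbb E[(1-\xi^2)\varphi'(\xi)]\le\tfrac12\,\mathbb E|\varphi'(\xi)|. \tag{5.1}$$

If a vector $v$ is split into $k$ parts $v^{[1]},\dots,v^{[k]}$ of equal dimension, the Cauchy–Schwarz inequality gives

$$\frac1k\sum_{j=1}^k\big\|\sqrt k\,v^{[j]}\big\|\le\|v\|. \tag{5.2}$$

Selecting a random part and multiplying it by $\sqrt k$ thus does not enlarge errors on average, although each realization has operator norm $\sqrt k$. The difference between stability in the mean and uniform stability is well known for jump linear systems [4]. Here *every* scenario has an expanding direction, so a policy cannot avoid the expansion by giving up a few scenarios.

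### 5.1. A High-Dimensional Example

**Proposition 5.1.** *Let $a,b\ge1$ be integers with $a+b\le T$. Let $K\ge2$ and $1\le M\le K^{2(T-a-b+1)}$ be powers of two. Suppose that $m\ge2M+1$ and $36K\varepsilon\le1$.*

(a) *There is a jointly convex problem satisfying Assumption 2.1 in which every $\varepsilon$-optimal policy has $\operatorname{sens}(x)\ge abK\sqrt M/9$.*

(b) *There is a stagewise such problem in which every $\varepsilon$-optimal policy has $\operatorname{gain}(x)\ge abK\sqrt M/3$.*

*Proof.* In the problem we construct, each of the first $a$ stages records a weak signal. One of the records is chosen at random and is then reduced to a single coordinate by repeated selection. That coordinate is held during the last $b$ stages.

*Step 1: Decisions.* Write $M=k_{a+1}\cdots k_T$ with powers of two $k_t\le K^2$, where $k_t=1$ for $t>T-b+1$. We use variables $w_t\in\mathbb R^M$ for $1\le t\le a$ and $y_t\in\mathbb R^{d_t}$ for $2\le t\le T$. Here $d_t=M/k_{a+1}$ for $t\le a+1$, and $d_t=d_{t-1}/k_t$ afterwards. The decision $x_t$ consists of those of $w_t,y_t$ which are defined, and $X_t$ is the unit ball. The last $b$ variables $y_t$ are scalars, and we put

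$$Y=\sum_{t=T-b+1}^Ty_t .$$

*Step 2: Parameters.* Let $A_2,\dots,A_T$ be independent random linear maps, defined as follows.

- For $2\le t\le a+1$, we have $A_tx_{t-1}=\sqrt{k_{a+1}}\,w_{t-1}^{[j]}$ with probability $1/((t-1)k_{a+1})$ for each $j\le k_{a+1}$. With the remaining probability $(t-2)/(t-1)$, we have $A_tx_{t-1}=y_{t-1}$.
- For $t>a+1$, we have $A_tx_{t-1}=\sqrt{k_t}\,y_{t-1}^{[j]}$ with probability $1/k_t$ for each $j\le k_t$.

The map $A_t$ has at most $M+1$ possible values $A_{t,j}$, all of norm at most $K$. We encode it by a vector $\gamma_t$, with $\gamma_{t,j}=0$ for the realized index and $\gamma_{t,j}=2$ otherwise.

Let $\xi_1,\dots,\xi_a$ be uniform on $[-1,1]^M$, and put

$$\alpha=\frac1{aK},\qquad\zeta_t=\frac{\alpha\,\xi_t}{2\sqrt M}.$$

For $t\le T$, the parameter $p_t$ consists of those of $\zeta_t,\gamma_t$ which are defined. Finally, $p_{T+1}=\pm b$ with equal probabilities. All random choices are independent, and the parameters are padded with unused coordinates up to dimension $m$.

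*Step 3: Objective.* Define $f$ by

$$3f=\sum_{t=1}^a\|\alpha w_t-\zeta_t\|+\sum_{t=2}^T\max_j\Big(\frac1K\|y_t-A_{t,j}x_{t-1}\|-\gamma_{t,j}\Big)+|Y-p_{T+1}|. \tag{5.3}$$

This function is jointly convex. Its Lipschitz constant is at most $(\alpha+1/K+2)/3\le1$ in each $x_t$, and at most $2/3$ in each $p_t$.

For feasible $x$ we have $\frac1K\|y_t-A_{t,j}x_{t-1}\|\le2$. So the maximum in (5.3) equals $\frac1K\|y_t-A_tx_{t-1}\|$ almost surely. Since $|Y|\le b$, the last term has expectation $b$ under every policy.

The recursion $w^*_t=\xi_t/(2\sqrt M)$, $y^*_t=A_tx^*_{t-1}$ makes all other terms vanish. It is feasible, because $\|w_t^*\|\le1/2$ and the entries of $y^*_t$ are bounded by $1/(2\sqrt{d_t})$. Thus $V=b/3$. During the last $b$ stages, $y^*_t=\xi_{\tau,i}/2$, where the pair $(\tau,i)$ is determined by $A_2,\dots,A_T$.

*Step 4: Nearly optimal policies.* Let $x$ be $\varepsilon$-optimal, and set

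$$\omega_t=\mathbb E\|w_t-w^*_t\|,\qquad r_t=\mathbb E\|y_t-A_tx_{t-1}\|,\qquad e_t=\mathbb E\|y_t-y^*_t\|.$$

By Step 3,

$$\frac1a\sum_{t=1}^a\omega_t+\sum_{t=2}^Tr_t\le3K\varepsilon\le\frac1{12}.$$

As $A_t$ is independent of $x_{t-1}-x^*_{t-1}$, estimate (5.2) yields

$$\begin{aligned}
(t-1)e_t&\le\omega_{t-1}+(t-2)e_{t-1}+(t-1)r_t&&(2\le t\le a+1),\\
e_t&\le e_{t-1}+r_t&&(t>a+1),
\end{aligned}$$

with $e_1=0$. Summation gives $e_t\le1/12$ for all $t\ge a+1$. Hence

$$\mathbb E[\xi_{\tau,i}\,Y]\ge b\Big(\frac16-\frac1{12}\Big)=\frac b{12}. \tag{5.4}$$

*Step 5: Conclusion.* For all values of $p_1,\dots,p_T$,

$$\widehat F(p_1,\dots,p_T,-b)-\widehat F(p_1,\dots,p_T,b)=\tfrac23Y. \tag{5.5}$$

We may assume that $\operatorname{sens}(x)$ is finite, so that $Y$ is Lipschitz. Condition on the maps $A_t$ and on all signal coordinates except $\xi_{\tau,i}$. Then (5.1) and (5.4) give

$$\mathbb E\Big|\frac{\partial Y}{\partial\zeta_{\tau,i}}\Big|\ge\frac{2\sqrt M}\alpha\cdot\frac b6=\frac{abK\sqrt M}3. \tag{5.6}$$

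By (5.5), it follows that

$$\mathbb E\Big|\frac{\partial\widehat F}{\partial\zeta_{\tau,i}}\Big|\ge\frac{abK\sqrt M}9, \tag{5.7}$$

which proves (a).

For (b), delete the last term of (5.3). The problem becomes stagewise and keeps the same $\varepsilon$-optimal policies. If the gain is finite, then $Y$ is Lipschitz with constant at most $\operatorname{gain}(x)$, and (5.6) applies. ☐

Estimate (5.7) is a bound in expectation. The lower bounds in Theorem 3.3 therefore persist, for Lipschitz $\widehat F$, if the sensitivity is measured locally at a nominal parameter, as in [2], and then averaged over that parameter.

### 5.2. A Scalar Example

Convex dynamic programs with strong discounting can have chaotic optimal policies [3]. In the following example, random resets take the place of discounting. The argument is a version of the persistence of horseshoes for interval maps [9], adapted to feedbacks which are close to the optimal one only in the mean.

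Fix an integer $k\ge2$. Let $c_i=-\frac12+\frac ik$ for $0\le i\le k$, and $d_j=\frac12(c_{j-1}+c_j)$ for $1\le j\le k$. We take $X_t=[-1,1]$, $p_t=(\zeta_t,\gamma_t)\in\mathbb R^2$, and

$$\begin{aligned}
3f_1&=|x_1-\zeta_1|,\qquad\qquad 3f_{T+1}=|x_T-\zeta_{T+1}|,\\
3f_t&=\max\Big\{|x_t-\zeta_t|-\gamma_t,\ \Big|\frac{x_t}{2k}-x_{t-1}+\zeta_t\Big|+\gamma_t-2\Big\}\qquad(2\le t\le T).
\end{aligned}$$

Each stage $t\le T$ is of one of two types.

- In a *reset*, $\gamma_t=0$ and $\zeta_t$ is uniform on $\{-1,c_0,\dots,c_k,1\}$.
- In a *stretch*, $\gamma_t=2$ and $\zeta_t$ is uniform on $\{d_1,\dots,d_k\}$.

Stage 1 is a reset. Independently of each other, the stages $2,\dots,T$ are stretches with probability $1/(4k)$ and resets otherwise. Finally, $p_{T+1}=(\pm1,0)$ with equal probabilities. The problem is stagewise and jointly convex, and it satisfies Assumption 2.1.

**Proposition 5.2.** *Let $T\ge2$, and let $x$ be a continuous state feedback for this problem.*

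(a) *If $x$ is $\varepsilon$-optimal with $\varepsilon\le1/(576k^4)$, then $\operatorname{sens}(x)\ge k^{T-1}/4$.*

(b) *If $k=2$, and $x$ is time-invariant and $\delta T$-optimal with $\delta\le10^{-5}$, then $\operatorname{sens}(x)\ge2^{T/2-2}$.*

*Proof. Step 1: The optimal feedback.* For feasible decisions, $f_t$ equals $\frac13|x_t-\zeta_t|$ in a reset and $\frac1{6k}|x_t-2k(x_{t-1}-\zeta_t)|$ in a stretch. Let $\pi(x_{t-1},p_t)$ be its minimizer over $x_t\in[-1,1]$. This is $\zeta_t$ in a reset, and the projection of $2k(x_{t-1}-\zeta_t)$ onto $[-1,1]$ in a stretch. In both cases, $f_t$ exceeds its minimum by at least $|x_t-\pi|/(6k)$.

The cost-to-go functions on $[-1,1]$ are $W_T=1/3$ and

$$W_{t-1}(z)=\mathbb E\min_{|y|\le1}\{f_t(z,y,p_t)+W_t(y)\}.$$

The minimum does not depend on $z$ in a reset, and it is $\frac13$-Lipschitz in $z$ in a stretch. So every $W_t$ is $\frac1{12k}$-Lipschitz. Consequently $\pi$ also minimizes $f_t+W_t$, and this sum exceeds its minimum by at least $|y-\pi|/(12k)$. Telescoping shows that every policy satisfies

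$$\sum_{t=1}^T\eta_t\le12k\,(\mathbb E\widehat F-V),\qquad\text{where }\ \eta_t=\mathbb E|x_t-\pi(x_{t-1},p_t)|. \tag{5.8}$$

*Step 2: Small errors force $k$ full branches.* Put $\eta=1/(48k^3)$ and $\sigma_j=(d_j,2)$. Suppose that $t\ge2$ and $\eta_{t-1}+\eta_t\le\eta$. Each reset value has probability at least $1/(3k)$, and each $\sigma_j$ has probability $1/(4k^2)$. Condition on stage $t-1$ being a reset to $c_i$. We find a value $z_i$ of $x_{t-1}$ with

$$|z_i-c_i|+\frac1{4k^2}\sum_{j=1}^k|\phi_t(z_i,\sigma_j)-\pi(z_i,\sigma_j)|\le3k\eta=\frac1{16k^2}.$$

Since $\pi(\cdot,\sigma_j)$ is $2k$-Lipschitz, it follows that $|\phi_t(z_i,\sigma_j)-\pi(c_i,\sigma_j)|\le1/4$. Now $\pi(c_{j-1},\sigma_j)=-1$ and $\pi(c_j,\sigma_j)=1$. Hence, for $1\le j\le k$,

$$-\tfrac34<z_0<\dots<z_k<\tfrac34,\qquad\phi_t(z_{j-1},\sigma_j)\le-\tfrac34,\qquad\phi_t(z_j,\sigma_j)\ge\tfrac34. \tag{5.9}$$

*Step 3: Nested intervals.* Suppose that $\eta_r\le\eta$, and that points as in (5.9) exist for each $t>r$. Let $p_r=(\lambda,0)$ with $\lambda\in I_r=[-1,1]$. Averaging over the earlier parameters, we find $p_1,\dots,p_{r-1}$ for which the errors $|x_r-\lambda|$ at $\lambda=\pm1$ add up to at most $3k\eta<1/4$. Thus $x_r\le-3/4$ at the left end of $I_r$, and $x_r\ge3/4$ at the right end.

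Assume that $x_{t-1}$ has this property on an interval $I_{t-1}$, with all parameters up to stage $t-1$ fixed except $\lambda$. By continuity, there are $\lambda_0<\dots<\lambda_k$ in $I_{t-1}$ at which $x_{t-1}$ takes the values $z_0,\dots,z_k$. Let $I_t=[\lambda_{j-1},\lambda_j]$ be the shortest of the resulting intervals, and choose $p_t=\sigma_j$. By (5.9), $x_t$ has the same property on $I_t$.

In the end, $x_T$ changes by at least $3/2$ across an interval of length at most $2k^{-(T-r)}$. The values of $\widehat F$ at $\zeta_{T+1}=-1$ and $\zeta_{T+1}=1$ differ by $\frac23x_T$. Therefore

$$\operatorname{sens}(x)\ge\tfrac14k^{T-r}. \tag{5.10}$$

*Step 4: Conclusion.* In case (a), (5.8) gives $\sum_t\eta_t\le\eta$. So (5.10) holds with $r=1$.

In case (b), (5.8) gives $\sum_t\eta_t\le24\delta T$. Hence some $r\le\lfloor T/2\rfloor$ satisfies

$$\eta_r+\eta_{r+1}\le\frac{48\delta T}{\lfloor T/2\rfloor}\le144\delta\le\frac1{384}=\eta .$$

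By time invariance, the points found in Step 2 for $t=r+1$ serve for all later stages. Now (5.10) applies. ☐

### 5.3. An Unconstrained Smooth Example

We finally leave Assumption 2.1 and return to the unconstrained, strongly convex setting of [2], now with a non-quadratic objective.

**Proposition 5.3.** *Let $\frac12<\rho<1$ and $T\ge2$. There is an unconstrained, stagewise, jointly convex problem with independent parameters and $m=4^{T-1}$ which has the following properties. The gradient of $f$ is $C$-Lipschitz, and $f$ is strongly convex in $x$ with modulus $\mu=(1-\rho)^2/(4\rho)$. For $\varepsilon=(1-\rho)\rho^{2(T-1)}/150$, every $\varepsilon$-optimal policy satisfies*

$$\operatorname{gain}(x)\ge\tfrac4{15}(2\rho)^{T-1}.$$

*Proof.* Let $x_t\in\mathbb R^{4^{T-t}}$, and let $p_1=2^{1-T}\xi$ with $\xi$ uniform on $[-1,1]^m$. For $2\le t\le T$, let $J_t$ be uniform on $\{1,\dots,4\}$, and let $p_t=\gamma_t$ encode $J_t$ as in Section 5.1. Put $\nu=(1-\rho)/(4\rho)$ and $\mathcal L=\{(v,\gamma):\|v\|\le\gamma\}$. Define

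$$f=\frac12\|x_1-p_1\|^2+\sum_{t=2}^T\sum_{j=1}^4\operatorname{dist}\Big(\big(\tfrac12x_t-x_{t-1}^{[j]},\gamma_{t,j}\big),\mathcal L\Big)^2+\frac\mu2\sum_{t<T}\|x_t\|^2+\frac\nu2x_T^2 .$$

The squared distance to a closed convex set is convex and has a $2$-Lipschitz gradient. Together with $\mu\le\nu\le1/4$, this gives the stated properties of $f$.

The term with $j=J_t$ equals $\frac12\|\frac12x_t-x_{t-1}^{[J_t]}\|^2$. Dropping the terms with $j\neq J_t$ leaves a function $g\le f$ which is quadratic in $x$. Consider the policy

$$x^*_1=\frac{p_1}{1+\nu},\qquad x^*_t=2\rho\,(x^*_{t-1})^{[J_t]}.$$

At $x^*$, the coupling to stage $t-1$ contributes $-\nu x^*_t$ to $\nabla_{x_t}g$. For $t=1$, the first term of $f$ makes the same contribution. For $t<T$, the coupling to stage $t+1$ contributes $\frac14(1-\rho)x^*_t$ in conditional expectation. Since $\mu+\frac14(1-\rho)=\nu$, we get $\mathbb E_t\nabla_{x_t}g(x^*)=0$ for all $t$.

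Moreover, $\|x^*_t\|\le1$ almost surely, so the dropped terms vanish at $x^*$. Thus $x^*$ is optimal for $f$. Every $\varepsilon$-optimal policy is square integrable and satisfies $\frac\nu2\,\mathbb E|x_T-x^*_T|^2\le\varepsilon$.

We have $x^*_T=\rho^{T-1}\xi_i/(1+\nu)$, where the index $i$ is determined by $J_2,\dots,J_T$. Therefore

$$\mathbb E[\xi_ix_T]\ge\frac4{15}\rho^{T-1}-\Big(\frac{8\varepsilon}{3(1-\rho)}\Big)^{1/2}=\frac2{15}\rho^{T-1}.$$

The claim follows from (5.1) and $p_1=2^{1-T}\xi$. ☐

For fixed $\rho$, the condition numbers of these problems are bounded uniformly in $T$. The required gain nevertheless grows at least like a constant times $\varepsilon^{-\theta}$, where $\theta=\log(2\rho)/(2\log(1/\rho))$. This exponent tends to infinity as $\rho\to1$. We do not claim that $\theta$, or the dependence on $\varepsilon$ in Theorem 3.4, is optimal.

## A Proofs

### A.1. Proof of Proposition 2.2

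With respect to the Euclidean norm, $f$ is $\sqrt T$-Lipschitz in $x$ and $\sqrt{T+1}$-Lipschitz in $p$. For fixed $p$, we thus have

$$f(x,q)+\frac N4\|q-p\|^2\ge f(x,p)-\frac{T+1}N .$$

This shows that the jointly convex function

$$(x,q)\mapsto f(x,p)-\frac{T+1}N+\frac N2\langle p,q\rangle-\frac N4\|p\|^2$$

lies below $f(x,q)+\frac N4\|q\|^2$. Hence $\psi$ is finite, and

$$f(x,p)-\frac{T+1}N-\frac N4\|q-p\|^2\le\psi(x,q)-\frac N4\|q\|^2\le f(x,q).$$

Inserting this into (2.2), with $q=p$ for the upper bound, proves (2.3).

Completing the square gives

$$\tilde f(x,p)+\frac N2\|p\|^2=\min_q\Big\{\psi(x,q)+\frac N4\|q-2p\|^2\Big\}.$$

The minimum is attained. The right-hand side is finite and jointly convex, and therefore continuous.

Let $y=\operatorname{prox}(s,p)$. Comparing $y$ with $s$ and using (2.3), we get

$$\frac12\|y-s\|^2\le\sqrt T\,\|y-s\|+\frac{T+1}N,$$

so $y-s$ is bounded.

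If $q$ is the minimizer belonging to $(y,p)$, then $\big(s-y,\frac N2(2p-q)\big)\in\partial\psi(y,q)$. Denote by $\Delta$ the difference between the quantities belonging to $(s,p)$ and $(s',p')$. Monotonicity of $\partial\psi$ yields

$$\langle\Delta s-\Delta y,\Delta y\rangle\ge-\frac N2\langle2\Delta p-\Delta q,\Delta q\rangle\ge-\frac N2\|\Delta p\|^2 .$$

Since $\|2\Delta y-\Delta s\|^2=\|\Delta s\|^2-4\langle\Delta s-\Delta y,\Delta y\rangle$, estimate (2.4) follows. ☐

### A.2. Proof of Proposition 2.4

In this proof, norms and inner products are those of $L^2$ with respect to the distribution of $p$. Put $\Phi(y)=\mathbb E\tilde f(y(p),p)$, and let $x$ be any policy.

By the definition of $y^k$, the vector $2x^k-s^k-y^k$ is a subgradient of $\tilde f(\cdot,p)$ at $y^k$. Since $x^k_t-x_t$ depends only on $p_1,\dots,p_t$, the projection property gives $\langle s^k-x^k,x^k-x\rangle\ge0$. Therefore

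$$\Phi(y^k)-\Phi(x)\le\langle2x^k-s^k-y^k,y^k-x\rangle+\langle s^k-x^k,x^k-x\rangle=\langle s^k-s^{k+1},s^{k+1}-x\rangle .$$

Let $\lambda\in L^2$ with $\|\lambda\|\le\sqrt T$, and put $w=x-\lambda$, so that $\|w\|\le2\sqrt T$. Using $x^k-y^k=s^k-s^{k+1}$, we obtain

$$\Phi(y^k)-\Phi(x)+\langle\lambda,x^k-y^k\rangle\le\langle s^k-s^{k+1},s^{k+1}-w\rangle\le\tfrac12\|s^k-w\|^2-\tfrac12\|s^{k+1}-w\|^2 .$$

Let $\bar y$ be the average of $y^0,\dots,y^{N-1}$. We average over $k$, use the convexity of $\Phi$, and maximize over $\lambda$. This gives

$$\Phi(\bar y)+\sqrt T\,\|\tilde x-\bar y\|\le\Phi(x)+\frac{2T}N .$$

Finally, the Lipschitz property of $f$ and (2.3) imply

$$\mathbb Ef(\tilde x,p)\le\Phi(\bar y)+\frac{T+1}N+\sqrt T\,\|\tilde x-\bar y\|\le\mathbb Ef(x,p)+\frac{3T+1}N .$$

Taking the infimum over $x$ completes the proof. ☐
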